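# A shorter proof of the empirical implications of a structural latent factor model

Claude

*Autonomous unpublished manuscript*

**Summary**. VanderWeele and Vansteelandt showed that, if a latent factor model is structural, then the associations of its indicators with any other variable must be proportional to the factor loadings. Their proof expresses each association through the regression of the unobserved latent on that variable, and then eliminates this regression. In this paper, we cancel the latent first. What remains is a chain of two equalities, one for each hypothesis, followed by an average. The argument involves no regression of the latent, no division and no separate cases, and it covers covariates, zero loadings and multidimensional latents at once. We also give short proofs of the rank-one reformulation of the constraints, whose converse needs a qualification, and of the null distributions of the two associated tests.

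## 1. Introduction

A single latent variable may account for the covariances among a set of indicators without accounting for their relations with anything else. VanderWeele and Vansteelandt (2022) call a factor model *structural* when all such relations pass through the latent. Their main result, Theorem 1 below, is that this assumption constrains the observed data. Between any two levels of another variable $Z$, the means of the indicators must shift in proportion to their loadings.

Their proof computes the mean of each indicator at two levels of $Z$ in terms of the mean of the latent at those levels. It then subtracts, solves for the latent difference once for each of two indicators, equates the solutions, and treats zero loadings separately. A second calculation, for a multidimensional latent, avoids division but ends with the unknown latent difference still to be eliminated. We show that the regression of the latent on $Z$ need never be introduced. The theorem concerns a single contrast of the indicators, and the latent is absent from that contrast to begin with.

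The ingredients have a considerable history. Proportionality of mean differences and loadings is familiar from work on measurement invariance (Meredith, 1993; Lubke et al., 2003). Cancelling a latent between indicators underlies instrumental variable estimation of factor models (Bollen, 1996). Fu and Green (2025) use this device in experiments, where they assume that the errors are independent of treatment. It also underlies the triad and generalized independent noise conditions for linear models (Cai et al., 2019; Xie et al., 2020). Passing from a zero mean given a latent to a zero mean given an observed variable is a basic step in the theory of confounding bridges (Miao et al., 2018).

The closest recent work is that of Xu et al. (2026). Their Theorem 3.1 gives a multidimensional form of the constraint, from which they deduce restrictions on contrasts orthogonal to the loadings. We argue in the opposite order. This comparison is with their main text, as we have not seen their supplementary proof. Our contribution is to use the known contrast to prove the theorem directly from its original hypotheses.

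## 2. Latent Factor Models and Their Implications for Contrasts

Let $X=(X_1,\ldots,X_d)'$ be a vector of indicators with finite means. The basic latent factor model is

$$X_i=\lambda_i\eta+\varepsilon_i, \tag{1}$$

where each error $\varepsilon_i$ has mean zero and is independent of the latent $\eta$. The errors may be degenerate or dependent on one another, and the loadings $\lambda_i$ may be zero. The variable $Z$ may be of any type.

*Theorem 1* (VanderWeele and Vansteelandt, 2022). If model (1) holds and $Z$ is independent of $X$ given $\eta$, then for all $i,j,z,z^*$,

$$\lambda_i\{E(X_j|Z=z)-E(X_j|Z=z^*)\}=\lambda_j\{E(X_i|Z=z)-E(X_i|Z=z^*)\}. \tag{2}$$

*Proof.* Equation (2) says that the contrast

$$W=\lambda_iX_j-\lambda_jX_i=\lambda_i\varepsilon_j-\lambda_j\varepsilon_i$$

has the same mean at $z$ as at $z^*$. Now

$$E(W|\eta,Z)=E(W|\eta)=0, \tag{3}$$

first because $W$ is a function of $X$, and then because it is a linear combination of the errors. Averaging over $\eta$ given $Z$ yields $E(W|Z)=0$. ∎

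The intuition is perhaps clearest when $Z$ is a treatment. A treatment that acts only through $\eta$ cannot shift the mean of a quantity from which $\eta$ has been removed.

In the Appendix we show that the same two equalities prove the theorem conditional on covariates and for a latent of any dimension. We also record there the usual convention for values of $Z$ with probability zero. The conclusion $E(W|Z)=0$ requires only that the errors be integrable. It therefore holds even when $\eta$ has no mean, in which case an argument through $E(\eta|Z)$ need not be available.

## 3. Consequences for the Statistical Tests

The proof above uses nothing from this section. We include these results so that the whole passage from the structural assumption to the tests is available in short form. Throughout, $Z$ is discrete, and each of its levels has positive probability. Proofs are given in the Appendix.

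### 3.1 A formulation free of the loadings

Fix a reference level $z^*$, and write $\Delta_{iz}=E(X_i|Z=z)-E(X_i|Z=z^*)$.

*Theorem 2*. A non-zero vector $\lambda$ satisfies all the identities (2) if and only if $\Delta_{iz}=\lambda_i\beta_z$ for some numbers $\beta_z$. Consequently, the following are equivalent:

1) the identities (2) hold for some non-zero vector $\lambda$;
2) $\Delta_{iz}=\alpha_i\beta_z$ for some numbers $\alpha_i,\beta_z$.

This is Theorem 2 of VanderWeele and Vansteelandt (2022), with the words "for some" made explicit. Their proof of the converse also chooses $\lambda$ in terms of $\alpha$. If $\lambda$ must instead be the vector of loadings in (1), the converse is false, as we show in Section 4. The validity of their test relies only on the forward implication.

### 3.2 Null distributions of the two test statistics

Suppose that $Z$ has levels $1,\ldots,p$, that the indicators have finite variances, and that we observe $N$ independent and identically distributed subjects. Regard an array $m=(m_{iz})$ as a vector of length $dp$. Let $U_k(m)$ have entries $I(Z_k=z)(X_{ik}-m_{iz})$, and let $\bar U(m)$ be its average over subjects $k$. Let $M(\alpha)$ be the linear space of arrays $\gamma_i+\alpha_i\beta_z$ with $\beta_1=0$.

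Both statistics of VanderWeele and Vansteelandt (2022) are minima of

$$N\,\bar U(m)'\,\hat\Sigma^{-1}\,\bar U(m).$$

For $T_0$ the minimum is over $M(\hat\lambda)$, where $\hat\lambda$ estimates the loadings. For $T_1$, which requires $p\ge3$, it is over $M_1=\bigcup_\alpha M(\alpha)$. We take $\hat\Sigma$ to be computed from preliminary estimates and held fixed during the minimization.

Write $\mu_{iz}=E(X_i|Z=z)$ and, for a vector $\ell$ with $\ell_1\neq0$, define

$$m_{iz}(\ell)=\mu_{i1}+(\ell_i/\ell_1)(\mu_{1z}-\mu_{11}).$$

*Theorem 3*. Suppose that the hypotheses of Theorem 1 hold and that $\hat\Sigma$ converges in probability to a non-singular matrix $\Sigma$.

1) Let $\lambda_1\ne0$ and $\hat\lambda-\lambda=N^{-1}\sum_k\psi_k+o_p(N^{-1/2})$, where $\psi_k$ is a fixed function of the data of subject $k$, with mean zero and finite variance. Let $G$ be the derivative of $E[U_k\{m(\ell)\}]$ at $\ell=\lambda$. If $\Sigma=\mathrm{Var}\{U_k(\mu)+G\psi_k\}$, then $T_0$ is asymptotically $\chi^2$ with $(d-1)(p-1)$ degrees of freedom.
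2) If $\Sigma=\mathrm{Var}\{U_k(\mu)\}$ and $\mu_{iz}$ varies with $z$ for some $i$, then $T_1$ is asymptotically $\chi^2$ with $(d-1)(p-2)$ degrees of freedom.

Known loadings correspond to $\psi_k=0$. For loadings obtained from an estimating function $V_k$, the usual expansion has $\psi_k=-E(\partial V_k/\partial\lambda)^{-1}V_k$, and $\Sigma$ is then the adjusted covariance matrix of VanderWeele and Vansteelandt (2022).

They obtain these limits from Theorem 9.2 of Newey and McFadden (1994), together with rank calculations and expansions of the minimized statistic. We instead treat each statistic as a squared distance, so that the degrees of freedom are a count of dimensions. For $T_1$ this is the classical tangent approximation of Chernoff (1954).

## 4. Examples: The Role of Each Assumption

In the following examples $\eta$ is standard normal and all loadings equal $1/\sqrt2$.

First, let $d=3$, let the errors be $N(0,1/2)$ and independent of each other and of $\eta$, and put $Z=I(\varepsilon_1>0)$. Model (1) holds. The mean of $X_1$ varies with $Z$ while that of $X_2$ does not, so (2) fails. The conditional independence behind the first equality in (3) therefore cannot be dropped. Moreover, condition 2 of Theorem 2 holds automatically for a binary $Z$. That condition thus does not imply (2) for the true loadings.

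Second, let $d=2$, $\varepsilon_1=0$, $\varepsilon_2=\eta^2-1$ and $Z=\eta$. Conditional independence is trivial, and the errors have mean zero and are uncorrelated with $\eta$. Yet $E(W|Z)=(Z^2-1)/\sqrt2$ for $i=1$, $j=2$. The assumption behind the second equality in (3) therefore cannot be weakened to zero correlation.

Third, let $d=2$, let $\varepsilon_1$ be $N(0,1/2)$ and independent of $\eta$, and put $Z=\mathrm{sign}(\eta)$ and $\varepsilon_2=Z\varepsilon_1$. By symmetry $\varepsilon_2$ is also independent of $\eta$, so Theorem 1 applies. Here $W=0$ when $Z=1$, and $W=-\sqrt2\,\varepsilon_1$ when $Z=-1$. The contrast is thus not independent of $Z$. Results that give full independence, such as Theorem 1 of Xie et al. (2020), assume that the errors are jointly independent of the latent, and so do not cover the theorem proved here.

## 5. Implications and Conclusions

The original proof of Theorem 1 was already elementary, and ours also rests on iterated expectation. The saving comes from cancelling the latent before any expectation is taken. Each hypothesis is then used once, no unobserved quantity has to be solved for, and one argument serves for the univariate and multidimensional models.

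The proof also makes plain what is being tested. A univariate model with $\lambda\neq0$ has $d-1$ linearly independent contrasts free of the latent, and each must have the same mean at all $p$ levels of $Z$. These are the $(d-1)(p-1)$ restrictions examined by $T_0$.

## Appendix

We first allow covariates $C$ and a latent $\eta$ of any finite dimension, with loading matrix $\Lambda$.

*Generalization of Theorem 1.* Let $X=\Lambda\eta+\varepsilon$, with $X$ and $\varepsilon$ integrable. Suppose that $Z$ is independent of $X$ given $(\eta,C)$. Suppose also that $E(\varepsilon|\eta,C)=E(\varepsilon|C)$, as is the case when each $\varepsilon_i$ is independent of $\eta$ given $C$. Then, for every vector $a$ with $a'\Lambda=0$,

$$a'\{E(X|Z=z,c)-E(X|Z=z^*,c)\}=0. \tag{4}$$

Equivalently, the difference in braces lies in the column space of $\Lambda$.

*Proof of Generalization of Theorem 1.* By conditional independence, and then because $a'X=a'\varepsilon$,

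$$E(a'X|\eta,Z,C)=E(a'X|\eta,C)=a'E(\varepsilon|C). \tag{5}$$

Averaging over $\eta$ given $(Z,C)$ yields $E(a'X|Z,C)=a'E(\varepsilon|C)$, which does not involve $Z$. ∎

For a univariate latent, take $a=\lambda_ie_j-\lambda_je_i$, where $e_i$ is the $i$th coordinate vector. Then (4) is (2) with every expectation also conditional on $C=c$. In general, (4) gives $d-\mathrm{rank}(\Lambda)$ independent restrictions for each pair of distinct levels.

*Remark.* Conditional means are defined only up to null sets. Applying the proof to a finite basis of the vectors $a$ leaves a single null set of values $(z,c)$. Defining $E(X|Z=z,c)=E(\varepsilon|c)$ on that set gives a version for which (4) holds everywhere. No such choice is involved at values with positive probability.

*Remark.* If $\eta$ is integrable, the coefficients of the mean difference can also be recovered. Given $\eta$, the error $\varepsilon=X-\Lambda\eta$ is a function of $X$. The two steps in (5) therefore give $E(\varepsilon|\eta,Z,C)=E(\varepsilon|C)$, and hence $E(\varepsilon|Z,C)=E(\varepsilon|C)$. The difference in braces in (4) thus equals $\Lambda\{E(\eta|Z=z,c)-E(\eta|Z=z^*,c)\}$, which is the multidimensional formula of VanderWeele and Vansteelandt (2022).

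*Proof of Theorem 2.* Multiply $\lambda_j\Delta_{iz}=\lambda_i\Delta_{jz}$ by $\lambda_j$ and sum over $j$. This gives $\Delta_{iz}=\lambda_i\beta_z$ with $\beta_z=\sum_j\lambda_j\Delta_{jz}/\sum_j\lambda_j^2$. Conversely, if $\Delta_{iz}=\lambda_i\beta_z$, then at any two levels $z,w$ both sides of (2) equal $\lambda_i\lambda_j(\beta_z-\beta_w)$. The equivalence of conditions 1 and 2 follows by identifying $\alpha$ with $\lambda$. If $\alpha=0$, then $\Delta=0$ and any non-zero $\lambda$ will do. ∎

*Proof of Theorem 3.* Let $\hat\mu$ be the array of sample means within levels of $Z$. Then $\bar U(m)=\hat P(\hat\mu-m)$, where $\hat P$ is diagonal with the sample proportions of the levels as entries. The matrix $R=\hat\Sigma^{-1/2}\hat P$ converges in probability to an invertible matrix, and each statistic is a minimum of $N\|R(\hat\mu-m)\|^2$.

We use the following consequence of Slutsky's theorem. If $S_N$ is asymptotically standard normal, and $\Pi_N$ converges in probability to a fixed orthogonal projection of rank $q$, then $\|\Pi_NS_N\|^2$ is asymptotically $\chi^2_q$.

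For part 1, the space $M(\hat\lambda)$ is linear and contains $m(\hat\lambda)$. Hence $T_0=\|\Pi_NS_N\|^2$, where $\Pi_N$ projects onto the orthogonal complement of $RM(\hat\lambda)$ and $S_N=\sqrt N R\{\hat\mu-m(\hat\lambda)\}$. Theorem 1 gives $m(\lambda)=\mu$, so by the delta method

$$S_N=\hat\Sigma^{-1/2}N^{-1/2}\sum_k\{U_k(\mu)+G\psi_k\}+o_p(1),$$

which is asymptotically standard normal. The parameters $\gamma_1,\ldots,\gamma_d,\beta_2,\ldots,\beta_p$ give a basis of $RM(\hat\lambda)$ that converges to $d+p-1$ linearly independent vectors. Thus $\Pi_N$ converges to a projection of rank $dp-(d+p-1)=(d-1)(p-1)$.

For part 2, put $\theta_{iz}=m_{iz}-m_{i1}$. Then $M_1$ is the closed set on which the matrix $\theta$ has rank at most one, and it contains $\mu$ by Theorems 1 and 2. (Here $\lambda\neq0$, since otherwise (4) would make every $\mu_{iz}$ constant in $z$.) Relabel so that $\theta_{12}\ne0$ at $\mu$. Near $\mu$, the set $M_1$ is the smooth graph

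$$\theta_{iz}=\theta_{i2}\theta_{1z}/\theta_{12},\qquad i\ge2,\ z\ge3,$$

so its tangent plane $L$ at $\mu$ has codimension $(d-1)(p-2)$. A point of either $M_1$ or $L$ at a small distance $r$ from $\mu$ lies within $O(r^2)$ of the other set.

Measure distance by the norm $\|R\,\cdot\|$. Both sets contain $\mu$, so their nearest points to $\hat\mu$ lie within $O_p(N^{-1/2})$ of $\mu$. The distances from $\hat\mu$ to the two sets are therefore $O_p(N^{-1/2})$ and differ by $O_p(N^{-1})$. It follows that $T_1=\|\Pi_NS_N\|^2+o_p(1)$, where now $S_N=\sqrt NR(\hat\mu-\mu)$ and $\Pi_N$ projects onto the orthogonal complement of $R(L-\mu)$. Here $S_N$ is asymptotically standard normal, and $\Pi_N$ converges to a projection of rank $(d-1)(p-2)$. ∎

## References

Bollen, K. A. (1996). An alternative two stage least squares (2SLS) estimator for latent variable equations. *Psychometrika*, 61, 109–121.

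Cai, R., Xie, F., Glymour, C., Hao, Z. and Zhang, K. (2019). Triad constraints for learning causal structure of latent variables. *Advances in Neural Information Processing Systems*, 32.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25, 573–578.

Fu, J. and Green, D. P. (2025). Causal inference for experiments with latent outcomes: key results and their implications for design and analysis. arXiv:2505.21909.

Lubke, G. H., Dolan, C. V., Kelderman, H. and Mellenbergh, G. J. (2003). On the relationship between sources of within- and between-group differences and measurement invariance in the common factor model. *Intelligence*, 31, 543–566.

Meredith, W. (1993). Measurement invariance, factor analysis and factorial invariance. *Psychometrika*, 58, 525–543.

Miao, W., Shi, X. and Tchetgen Tchetgen, E. (2018). A confounding bridge approach for double negative control inference on causal effects. arXiv:1808.04945.

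Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, 4, 2111–2245.

VanderWeele, T. J. and Vansteelandt, S. (2022). A statistical test to reject the structural interpretation of a latent factor model. *Journal of the Royal Statistical Society, Series B*, 84, 2032–2054. arXiv:2006.15899.

Xie, F., Cai, R., Huang, B., Glymour, C., Hao, Z. and Zhang, K. (2020). Generalized independent noise condition for estimating latent variable causal graphs. *Advances in Neural Information Processing Systems*, 33. arXiv:2010.04917.

Xu, H., Yang, C.-H., Boss, J., Tom, B. D. M., Warren, J. L., Cathey, A. L., Meeker, J. D., Li, F. and Mukherjee, B. (2026). On the legitimacy of causal mediation analysis for environmental mixtures using latent exposure models. arXiv:2612.09334.
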